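# Non-convex stochastic compositional optimization under growing heavy-tailed noise: exact rates with and without the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Wang, Xu and Zhang bound the sample complexity of smooth, Lipschitz compositional problems whose noise has a bounded $p$th moment, $p\in(1,2]$, both with and without knowledge of $p$. They require the noise of the inner value to be bounded on the whole space, which excludes every affine inner map with a random slope. We let this noise grow like $\|x\|^\kappa$, $\kappa\in[0,1]$, keep their other assumptions, and determine the dimension-free complexity for randomized algorithms. With known $p$, it is $\Theta(\epsilon^{-2-\max\{p,1+\kappa\}/(p-1)})$ in general and $\Theta(\epsilon^{-2-(1+\kappa)/(p-1)})$ under mean-$p$th moment smoothness. With unknown $p$, we characterize up to absolute constants the worst-case errors that one algorithm can attain at all tail indices simultaneously. For every $\kappa>0$, no algorithm has polynomial complexity for all $p$. For $\kappa=1$, an algorithm that is optimal under finite variance needs order $\epsilon^{-4p/(3p-4)}$ samples if $p>4/3$, and its worst-case error does not vanish if $p\le4/3$. This obstruction already appears in two-state policy evaluation with heavy-tailed importance weights and a discount factor near one.

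**Keywords:** Heavy-tailed noise, stochastic compositional optimization, lower bounds, adaptivity, sample complexity

## 1 Introduction

We study the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\ \Psi(x):=F(G(x)),\qquad G(x)=\mathbb E[g(x;\phi)]\in\mathbb R^q,\qquad F(y)=\mathbb E[f(y;\xi)].\tag{P}$$

The goal is an $\epsilon$-stationary point, meaning a random $\hat x$ with $\mathbb E\|\nabla\Psi(\hat x)\|\le\epsilon$. Write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. Han, Wang, Xu and Zhang [11] assume that, for some tail index $p\in(1,2]$ and all $x,y$,

$$\|g(x;\phi)-G(x)\|_p\le V_g,\quad\|\nabla g(x;\phi)-\nabla G(x)\|_p\le V_J,\quad\|\nabla f(y;\xi)-\nabla F(y)\|_p\le V_f.\tag{1}$$

Their normalized methods use $\mathcal O(\epsilon^{-(3p-2)/(p-1)})$ samples, or $\mathcal O(\epsilon^{-(2p-1)/(p-1)})$ under mean-$p$th moment smoothness. When tuned without $p$, they still have polynomial complexity for every $p$. The known-$p$ exponents match single-level lower bounds, so we look for improvement in the assumptions. The first example of [11] shows where it is needed.

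**Example 1.1 (Policy evaluation).** Policy evaluation leads to (P) with $g(x;\phi)=A_\phi x-b_\phi$, where $\mathbb E[A_\phi]=I-\bar\gamma P$, $\bar\gamma$ is the discount factor, $P$ is the transition matrix and $\mathbb E[b_\phi]$ is the reward vector [18, 11]. Dividing the first inequality of (1) by $\|x\|$ and letting $\|x\|\to\infty$ gives $A_\phi=\mathbb E[A_\phi]$ almost surely. Thus (1) fails as soon as $A_\phi$ is random, and the value noise then grows linearly in $\|x\|$.

We therefore replace $V_g$ by a multiple of $(1+\|x\|)^\kappa$ and ask how much growth each result of [11] can tolerate.

### 1.1 Related work

The complexity analysis of (P) goes back to Wang, Fang and Liu [17]. Under bounded variance, $\mathcal O(\epsilon^{-4})$ samples suffice [10, 5], and recursive variance reduction [6] gives $\mathcal O(\epsilon^{-3})$ for smooth samples [12]. Heavy-tailed SCO is treated in [11] and, in a projection-free setting, in [4].

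For single-level problems with uniformly bounded noise moments, optimal rates are established in [1, 19, 13, 15, 8]. Jiang [14] recently attained them without knowing the tail index, so adaptation to $p$ is free in that setting. Fazla et al. [7] allow the standard deviation of the *gradient* noise to grow linearly. For $p=2$ they obtain the tight orders $\epsilon^{-6}$ and, under mean-square smoothness, $\epsilon^{-4}$; see also [16]. Carmon and Hinder [3] prove a polynomial price for not knowing the distance to the optimum and the Lipschitz constant in convex optimization. Related trade-offs occur in heavy-tailed bandits [9].

We borrow four ideas:

- Chains revealed by rare events come from [2, 1].
- A coordinate that forces the algorithm to travel into a noisy region comes from [7].
- Hiding an unknown parameter in an event of probability about $1/N$ comes from [3].
- Tuning each stage of a method by the gradient norm of the previous stage comes from [14].

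### 1.2 Challenges

- Only the inner *value* becomes noisier with distance. The Jacobian noise stays bounded, and an algorithm can integrate it to follow $G$. A hard instance must defeat both routes with the same sample function. We do this by switching on a small hidden vector over a long distance.
- Adaptive methods compare candidate points by estimating their gradients. A distant candidate can look stationary only because a rare sample has not yet appeared. We must find exactly how much this limitation costs.

### 1.3 Contributions

Put

$$\beta_p=\frac{p-1}{p},\qquad a_p^{\rm M}=2+\frac{\max\{p,1+\kappa\}}{p-1},\qquad a_p^{\rm S}=2+\frac{1+\kappa}{p-1}.$$

Let $a_p=a_p^{\rm M}$ under Assumptions 1–3 below, and $a_p=a_p^{\rm S}$ if mean-$p$th moment smoothness (Assumption 4) also holds. For a budget of $N$ samples and $R\ge1$, define

$$\Phi_p(N,R)=\min\Big\{1,\ \frac1R+N^{-1/a_p}+R^\kappa N^{-\beta_p}\Big\}.\tag{2}$$

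For every $R$, we give one algorithm with worst-case error $\mathcal O(\Phi_p(N,R))$ for all $p$ (Theorem 1). Conversely, every algorithm has worst-case error $\Omega(\Phi_p(N,R))$ for some $R$ and all $p$ (Theorem 3). The constants are absolute. This has three consequences for [11], summarized in Table 1.

- The rate of [11, Theorem 1] remains attainable if and only if $\kappa\le p-1$.
- The rate of [11, Theorem 3] remains attainable if and only if $\kappa=0$. Assumption 4 stops improving the exponent exactly when $\kappa\ge p-1$.
- Polynomial complexity for all $p$ without knowledge of $p$, as in [11, Theorems 2 and 4], is attainable if and only if $\kappa=0$.

The last failure persists on a single two-dimensional problem that does not change with $N$ (Theorem 4). Its worst-case form also occurs under the uniform bounds (1), with additive noise only, if $G$ is smooth but not Lipschitz (Proposition 1).

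**Table 1.** Sample complexity of finding an $\epsilon$-stationary point.

| Growth | Known $p$, Assumptions 1–3 | Known $p$, Assumptions 1–4 | Unknown $p$ |
|---|---|---|---|
| $\kappa=0$ [11] | $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ | $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$ | $\mathcal O(\epsilon^{-\frac{2p}{p-1}})$ and $\mathcal O(\epsilon^{-\frac{3p}{2p-2}})$, respectively |
| $0<\kappa<1$ | $\Theta(\epsilon^{-a_p^{\rm M}})$ | $\Theta(\epsilon^{-a_p^{\rm S}})$ | trade-off (2); never polynomial for all $p$ |
| $\kappa=1$ | $\Theta(\epsilon^{-\frac{2p}{p-1}})$ | $\Theta(\epsilon^{-\frac{2p}{p-1}})$ | if optimal at $p=2$: at best $\Theta(\epsilon^{-\frac{4p}{3p-4}})$ for $p>\frac43$, and infinite for $p\le\frac43$ |

At $\kappa=0$, (2) gives the known exponents and a compositional counterpart of [14]. The new content of (2) is the range $\kappa>0$.

### 1.4 Notations and organization

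Vectors carry the Euclidean norm and matrices the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\beta$ for $\beta_p$ and use the identities

$$a_p^{\rm S}=\frac{1+\kappa}{\beta}+1-\kappa,\qquad a_p^{\rm M}=\max\Big\{a_p^{\rm S},\,2+\frac1\beta\Big\}.\tag{3}$$

Section 2 fixes the model. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

The initial point is $0$. The sample functions are continuously differentiable, and $\nabla g,\nabla f$ are their derivatives. Fix $\kappa\in[0,1]$.

**Assumption 1.** $\Psi(0)-\inf\Psi\le1$.

**Assumption 2.** The maps $F,\nabla F,G,\nabla G$ are $1$-Lipschitz.

**Assumption 3.** The estimates $g,\nabla g,\nabla f$ are unbiased, and for all $x,y$,

$$\|g(x;\phi)-G(x)\|_p\le(1+\|x\|)^\kappa,\quad\|\nabla g(x;\phi)-\nabla G(x)\|_p\le1,\quad\|\nabla f(y;\xi)-\nabla F(y)\|_p\le1.$$

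**Assumption 4.** For all $x,x',y,y'$,

$$\|\nabla g(x;\phi)-\nabla g(x';\phi)\|_p\le\|x-x'\|,\qquad\|\nabla f(y;\xi)-\nabla f(y';\xi)\|_p\le\|y-y'\|.$$

Assumptions 2 and 3 give $\|\nabla g(x;\phi)\|_p\le2$. Integrating along a segment yields

$$\|g(x;\phi)-g(x';\phi)\|_p\le2\|x-x'\|,\tag{4}$$

so the mean-$p$th moment Lipschitz condition of [11] holds automatically. The same argument for $g-G$ shows that $\kappa=1$ amounts to bounding the value noise at the initial point only.

**Remark 1 (Normalization).** Suppose the assumptions hold with every bound multiplied by $C_0\ge1$. Replacing $g$ by $g/C_0$ and $f(y;\xi)$ by $C_0^{-3}f(C_0y;\xi)$ restores the unit bounds and divides $\Psi$ by $C_0^3$. The two oracles simulate each other. Hence the normalization affects only constant factors.

Let $\mathcal P_p^{\rm M}$ be the class of problems, in all dimensions, that satisfy Assumptions 1–3. Let $\mathcal P_p^{\rm S}$ be the subclass that also satisfies Assumption 4. Statements without a superscript apply to either family. Note that $\mathcal P_{p'}\subset\mathcal P_p$ when $p<p'$.

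An *algorithm with budget $N$* is a measurable, possibly randomized procedure with $N$ rounds. In each round it chooses up to two points of $\mathbb R^d$ and two of $\mathbb R^q$. A fresh pair $(\phi,\xi)$ is drawn, and the algorithm observes $g,\nabla g$ at the former points and $\nabla f$ at the latter. It finally returns any $\hat x\in\mathbb R^d$. Its worst-case error at index $p$ is

$$e_p=\sup_{\mathcal P_p}\ \mathbb E\|\nabla\Psi(\hat x)\|,\qquad\text{so that}\quad e_2\le e_p\le1.$$

With known $p$, one minimizes a single $e_p$. With unknown $p$, one algorithm is judged by the whole function $p\mapsto e_p$. The algorithm may know $N$ and $\kappa$.

## 3 Normalized methods with a prescribed radius

We use the following form of the von Bahr–Esseen inequality.

**Lemma 1** ([13, Lemma 10]). *If $M_1,\dots,M_n$ are martingale differences in a Euclidean space with finite $p$th moments, $p\in(1,2]$, then $\mathbb E\|\sum_jM_j\|^p\le2\sum_j\mathbb E\|M_j\|^p$.*

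Let $\Lambda(z;\omega)$ be a random vector with mean $\bar\Lambda(z)$. Given integers $\tau,S\ge1$, put $B=\tau S$. The *tracker* of $\Lambda$ along $z_0,z_1,\dots$ is the SPIDER estimator [6]

$$\hat\Lambda_t=\begin{cases}\frac1B\sum_{i=1}^B\Lambda(z_t;\omega_{t,i}),&\tau\mid t,\\[2pt]\hat\Lambda_{t-1}+\frac1S\sum_{i=1}^S\big(\Lambda(z_t;\omega_{t,i})-\Lambda(z_{t-1};\omega_{t,i})\big),&\text{otherwise}.\end{cases}$$

The samples $\omega_{t,i}$ are fresh and are drawn after $z_t$ is determined.

**Lemma 2.** *Suppose that $\|\Lambda(z_t;\omega)-\bar\Lambda(z_t)\|_p\le\sigma$ when $\tau\mid t$, and $\|\Lambda(z_t;\omega)-\Lambda(z_{t-1};\omega)\|_p\le\lambda$ otherwise. Here the expectation includes the randomness of the points. Then*

$$\|\hat\Lambda_t-\bar\Lambda(z_t)\|_p\le2(\sigma+2\tau\lambda)B^{-\beta}.$$

*Proof.* The error is a sum of martingale differences. The last large batch contributes $B$ of them, each of $L^p$ norm at most $\sigma/B$. The later steps contribute at most $B$ more, each of norm at most $2\lambda/S=2\tau\lambda/B$. Apply Lemma 1. □

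Lemma 1 does not hold with a dimension-free constant in the operator norm. We therefore track a Jacobian–vector product, in the spirit of [12], whereas [11] tracks the Jacobian itself.

**Algorithm 1.** The inputs are an integer $n\ge1$ and a radius $r\in[1,\sqrt n]$. Set

$$x_0=0,\quad\alpha=1/r,\quad T=\lceil r^2\rceil,\quad\tau=\lceil r^{1+\kappa}\rceil,\quad S=\lceil n/r^2\rceil.$$

For $t=0,\dots,T-1$:

1. Let $y_t$ be the tracker of $g$ along $(x_t)$.
2. Let $\tilde u_t$ be the tracker of $\nabla f$ along $(y_t)$, and let $u_t$ be its projection onto the unit ball.
3. Let $v_t$ be the tracker of $(x,u)\mapsto\nabla g(x;\phi)^\top u$ along $(x_t,u_t)$.
4. Set $x_{t+1}=x_t-\alpha v_t/\|v_t\|$, with $0/0=0$.

Return a uniformly chosen point among $x_0,\dots,x_{T-1}$. For the family $\mathcal P^{\rm M}$, replace the trackers in steps 2 and 3 by averages of $S$ fresh samples at the current point.

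The points $x_0,\dots,x_{T-1}$ have norm at most $r$. Since $\tau\le T$, each of the three estimates uses at most $3TS\le12n$ samples in total.

**Lemma 3.** *For every $p$ with $r^{a_p}\le n$ and every problem in $\mathcal P_p$, Algorithm 1 satisfies $\mathbb E\|\nabla\Psi(\hat x)\|\le162/r$.*

*Proof.* By Assumption 2 and the nonexpansiveness of the projection,

$$\|v_t-\nabla\Psi(x_t)\|\le\|y_t-G(x_t)\|+\|\tilde u_t-\nabla F(y_t)\|+\|v_t-\nabla G(x_t)^\top u_t\|.\tag{5}$$

We have $\tau\alpha\le2r^\kappa$ and $B\ge nr^{\kappa-1}$. Hence, by (3),

$$r^\kappa B^{-\beta}\le r^{-1}\big(r^{a_p^{\rm S}}/n\big)^\beta\le1/r.$$

For the first term of (5), Lemma 2 applies with $\sigma=2r^\kappa$ and, by (4), $\lambda=2\alpha$. The mean of this term is at most $20/r$.

Consider $\mathcal P^{\rm S}$ and a time with $\tau\nmid t$. By (4), $\|y_t-y_{t-1}\|_p\le2\alpha$. By Assumption 4, Lemma 2 applies to the second term with $\sigma=1$ and $\lambda=2\alpha$, and moreover $\|u_t-u_{t-1}\|_p\le2\alpha$. For the third term, the increment is

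$$\big(\nabla g(x_t;\phi)-\nabla g(x_{t-1};\phi)\big)^\top u_t+\nabla g(x_{t-1};\phi)^\top(u_t-u_{t-1}).$$

As $\phi$ is fresh, we may take $\sigma=1$ and $\lambda=\alpha+4\alpha$. The two terms have means at most $18/r$ and $42/r$.

For $\mathcal P^{\rm M}$, Lemma 1 and (3) bound each of these two means by $2S^{-\beta}\le2r^{-1}(r^{2+1/\beta}/n)^\beta\le2/r$. In both cases, $\mathbb E\|v_t-\nabla\Psi(x_t)\|\le80/r$.

The gradient $\nabla\Psi$ is $2$-Lipschitz, and $\langle w,v/\|v\|\rangle\ge\|w\|-2\|v-w\|$ for all $v,w$. Therefore

$$\Psi(x_{t+1})\le\Psi(x_t)-\alpha\|\nabla\Psi(x_t)\|+2\alpha\|v_t-\nabla\Psi(x_t)\|+\alpha^2.$$

Summing over $t$ gives $\mathbb E\|\nabla\Psi(\hat x)\|\le1/(\alpha T)+160/r+\alpha\le162/r$. □

The best radius depends on $p$, so we choose it from the data. For a point $x$, let $y$ average $n$ samples of $g(x;\phi)$. Let $u$ be the projection onto the unit ball of an average of $n$ samples of $\nabla f(y;\xi)$. Let $H_n(x)$ be the norm of an average of $n$ samples of $\nabla g(x;\phi)^\top u$. All $3n$ samples are fresh. If $R\ge1$ and $\|x\|\le R$, then Lemma 1 and the decomposition (5) give

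$$\mathbb E\big|H_n(x)-\|\nabla\Psi(x)\|\big|\le8R^\kappa n^{-\beta}.\tag{6}$$

**Algorithm 2.** The inputs are $N$ and $R\ge1$. If $N<84$, return $0$. Otherwise set $I=\lfloor\log_2(N/84)\rfloor$ and $z_0=0$. For $i=0,\dots,I$, with $n=2^i$:

1. Compute $H=H_n(z_i)$ and $r=\min\{R,\sqrt n,\max\{1,324/H\}\}$, where $324/0=\infty$.
2. Run Algorithm 1 with inputs $(n,r)$, and call its output $z'$.
3. Compute $H'=H_n(z')$. Set $z_{i+1}=z'$ if $H'<H$, and $z_{i+1}=z_i$ otherwise.

Return $z_{I+1}$.

Stage $i$ uses at most $42\cdot2^i$ samples, so the total is at most $N$. The method does not use $p$.

**Theorem 1 (upper bound for all $p$).** *For all $\kappa\in[0,1]$, $N\ge1$ and $R\ge1$, Algorithm 2 satisfies $e_p\le C\,\Phi_p(N,R)$ for every $p\in(1,2]$.*

*Proof.* Since $e_p\le1$ and $a_p\ge3$, we may assume $N\ge84$ and ignore the minimum in (2). Fix a stage and condition on its history up to and including $H$.

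If $r\le n^{1/a_p}$, Lemma 3 bounds the conditional mean of $\|\nabla\Psi(z')\|$ by $H/2+162/R+162/\sqrt n$. If $r>n^{1/a_p}$, then $r>1$, so $H\le324/r\le324\,n^{-1/a_p}$. In both cases, the conditional mean of $\min\{H,\|\nabla\Psi(z')\|\}$ is at most

$$H/2+162/R+324\,n^{-1/a_p}.$$

Let $\delta,\delta'$ be the absolute errors of $H,H'$ as estimates of the gradient norms. Step 3 gives

$$\|\nabla\Psi(z_{i+1})\|\le\min\{H,H'\}+\delta+\delta'\le\min\{H,\|\nabla\Psi(z')\|\}+\delta+2\delta'.$$

Both candidates have norm at most $R$, so (6) applies. With $E_i=\mathbb E\|\nabla\Psi(z_i)\|$, we obtain

$$E_{i+1}\le\tfrac12E_i+324\,\Delta_i,\qquad\Delta_i:=R^{-1}+2^{-i/a_p}+R^\kappa2^{-i\beta}.$$

Both $1/a_p$ and $\beta$ are at most $1/2$, so $\Delta_i\le2^{(I-i)/2}\Delta_I$. Hence

$$E_{I+1}\le2^{-I-1}+324\,\Delta_I\sum_{k\ge0}2^{-k/2}\le C\Delta_I.$$

The claim follows from $2^I>N/168$. □

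## 4 Lower bounds

All instances below satisfy the relevant assumptions up to one absolute factor $C_0$. We run the algorithm on their rescaled versions from Remark 1. Its error on an unscaled instance with index $p$ is then at most $\bar e_p:=C_0^3e_p$.

### 4.1 The case of known $p$

The instance consists of $K$ blocks, each with a hidden direction. Moving a distance of order $\ell$ along one direction switches on a vector of size $5\epsilon$, which reveals the next direction.

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Its derivatives vanish wherever $\Gamma\in\{0,1\}$. Since $\Gamma\ge0$ and $\Gamma''$ is bounded, $(\Gamma')^2\le C\Gamma$.

Let $0<\epsilon\le\ell\le1/\epsilon$ and $K=\lceil1/(\epsilon\ell)\rceil$, so that $K\epsilon^2\le K\epsilon\ell\le2$. Write $x=(s,x_1,\dots,x_K)\in\mathbb R\times(\mathbb R^m)^K$, and take unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^m$. Define

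$$\nu(z)=\sqrt{\epsilon^2+\|z\|^2},\qquad w_k=\langle\theta_k,x_k\rangle-\tfrac12\nu(x_k),\qquad w_0=3\ell.$$

As a function of $x_k$, $w_k$ satisfies

$$\|\nabla w_k\|\le\tfrac32,\qquad\langle\theta_k,\nabla w_k\rangle\ge\tfrac12,\qquad\|\nabla^2w_k\|\le\frac1{2\nu(x_k)}\le\frac1{2\max\{\epsilon,w_k\}}.\tag{7}$$

Next set

$$\varphi(w)=\int_0^w\Gamma(t/\epsilon)\big(1-\Gamma(t/\ell-3)\big)\,dt,$$

$$U(x)=\int_{\epsilon s}^\infty\big(1-\Gamma(t-2)\big)\,dt-4\epsilon\sum_{k=1}^K\varphi(w_k).$$

Thus $0\le\varphi\le4\ell$ and $0\le\varphi'\le1$. Also $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[\epsilon,3\ell]$. Finally, let

$$\Sigma_k=\sum_{j=k}^K\Gamma(w_j/\ell-1),\qquad b_k=\Gamma(\epsilon s-1)\,\Gamma(w_{k-1}/\ell-2)\,\big(1-\Gamma(\Sigma_k)\big),$$

$$Y_k(x)=5\epsilon\,b_k\theta_k,\qquad\Psi(x)=U(x)+\epsilon\sum_{k=1}^K\nu\big(x_k-Y_k(x)\big).\tag{8}$$

**Lemma 4.** *We have $\|\nabla U\|,\|\nabla^2U\|\le C$ and $\Psi(0)-\inf\Psi\le C$. At each point, all but at most one of the $Y_k$ vanish together with their first two derivatives. The map $Y=(Y_1,\dots,Y_K)$ satisfies*

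$$\|Y\|\le5\epsilon\,\mathbf 1\{s>1/\epsilon\},\qquad\|\nabla Y\|\le C\epsilon/\ell,\qquad\|\nabla^2Y\|\le C\epsilon/\ell^2.$$

*Proof.* We have $\|\nabla U\|\le\epsilon+6\epsilon\sqrt K$. The Hessian of $U$ is block diagonal, and each block is bounded because of (7) and $|\varphi''|\le C/\epsilon$. Moreover, $\Psi(0)\le3+K\epsilon^2$ and $\Psi\ge-16K\epsilon\ell$.

If $b_k\ne0$ with $k\ge2$, then $w_{k-1}>2\ell$. Hence $\Sigma_j\ge1$ and $b_j=0$ for all $j<k$, so at most one $b_k$ is nonzero. Where $b_k=0$, one of its three factors vanishes with all its derivatives, and so does $b_k$.

It remains to show that each factor has gradient at most $C/\ell$ and Hessian at most $C/\ell^2$. For the first factor, use $\epsilon\le1/\ell$. The derivatives of $\Gamma(w_j/\ell-1)$ and $\Gamma(w_j/\ell-2)$ vanish unless $w_j\ge\ell$, and there (7) gives the bounds. The derivatives of the third factor vanish unless $\Sigma_k\le1$. The summands of $\Sigma_k$ depend on different blocks, so $\|\nabla^2\Sigma_k\|\le C/\ell^2$. For the same reason, $(\Gamma')^2\le C\Gamma$ gives $\|\nabla\Sigma_k\|^2\le C\Sigma_k/\ell^2$. □

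**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that, if $\ell\ge C_1\epsilon$, then $\|\nabla\Psi(x)\|\ge\epsilon/4$ whenever $w_K\le0$.*

*Proof.* By Lemma 4, the part of $\nabla\Psi$ that comes from differentiating $Y$ has norm at most $C\epsilon^2/\ell$. Choose $C_1$ so that this is at most $\epsilon/4$. It suffices to show that the remaining part has norm at least $\epsilon/2$.

Its $s$-component is $-\epsilon$ if $s\le2/\epsilon$, so assume $s>2/\epsilon$. Its $x_k$-component is $\epsilon Z_k$, where

$$Z_k=\frac{x_k-Y_k}{\nu(x_k-Y_k)}-4\varphi'(w_k)\Big(\theta_k-\frac{x_k}{2\nu(x_k)}\Big).$$

If $w_k\in[\epsilon,3\ell]$ for some $k\ge1$, then (7) gives $\langle\theta_k,Z_k\rangle\le1-2=-1$, and we are done.

Otherwise, let $k\ge1$ be the least index such that $w_j<\epsilon$ for all $j\ge k$. It exists because $w_K\le0$. Then $w_{k-1}\ge3\ell$ and $\Sigma_k=0$, so $Y_k=5\epsilon\theta_k$. Write $x_k=\epsilon(t\theta_k+z)$ with $z\perp\theta_k$, and put $Q^2=1+(t-5)^2+\|z\|^2$.

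The component of $Z_k$ along $\theta_k$ is at most $(t-5)/Q$. In the orthogonal component, both terms are nonnegative multiples of $z$, so its norm is at least $\|z\|/Q$. There are two cases.

- If $t\le4$, then $\|Z_k\|^2\ge1-Q^{-2}\ge1/2$.
- If $t>4$, then $w_k<\epsilon$ gives $t<1+\frac12(1+t+\|z\|)$. Hence $\|z\|>t-3\ge\max\{1,|t-5|\}$, and $\|Z_k\|^2\ge1/3$.

In both cases $\|Z_k\|\ge1/2$. □

Now let $\epsilon\le1/C_1$ and $\chi\sim\mathrm{Bernoulli}(\rho)$, so that $\|\chi/\rho\|_p=\rho^{-\beta}$. We realize (8) as an instance of (P) in two ways. In both, $f=F$ is deterministic, convex and independent of the $\theta_k$.

*Instance I.* Take $\ell=\epsilon^{-\kappa}$, $\rho=(\epsilon/\ell)^{1/\beta}$, and

$$g(x;\chi)=\Big(U(x),\ \big(x_k-\tfrac\chi\rho Y_k(x)\big)_{k=1}^K\Big),\qquad F(y_0,\dots,y_K)=y_0+\epsilon\sum_{k=1}^K\nu(y_k).$$

Assumptions 1 and 2 hold up to constants, by Lemma 4, $\ell\ge1$ and $K\epsilon^2\le2$. Since $\|\chi/\rho-1\|_p\le2\ell/\epsilon$, the value noise is at most

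$$10\ell\,\mathbf 1\{s>1/\epsilon\}\le10(1+\|x\|)^\kappa.$$

The Jacobian noise is at most $C$, and the constant in Assumption 4 is at most $C+C/\ell\le C$. After rescaling, the instance lies in $\mathcal P_p^{\rm S}$. By (3), $K/\rho\ge\epsilon^{-a_p^{\rm S}}$.

*Instance II.* Take $\ell=C_1\epsilon$, $\rho=\epsilon^{1/\beta}$, $F(y)=y$, and

$$g(x;\chi)=\Psi^0(x)+\tfrac\chi\rho\big(\Psi(x)-\Psi^0(x)\big),\qquad\Psi^0(x)=U(x)+\epsilon\sum_{k=1}^K\nu(x_k).$$

Only one block of $Y$ is active at each point. Lemma 4 therefore gives $\|\nabla\Psi\|\le C$ and

$$\|\nabla^2\Psi\|\le C+(1+\|\nabla Y\|)^2+\epsilon\|\nabla^2Y\|\le C.$$

It also gives $|\Psi-\Psi^0|\le5\epsilon^2$ and $\|\nabla\Psi-\nabla\Psi^0\|\le3\epsilon$. Both noises are thus at most $C$. After rescaling, the instance lies in $\mathcal P_p^{\rm M}$. Here $K/\rho\ge\epsilon^{-2-1/\beta}/C_1$.

**Lemma 6.** *In either instance, let $N\le K/(4\rho)$ and $m=16K(2N+1)$. For every algorithm with budget $N$, some choice of $\theta_1,\dots,\theta_K$ gives $\mathbb E\|\nabla\Psi(\hat x)\|\ge\epsilon/8$.*

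*Proof.* Draw the $\theta_k$ independently and uniformly from the unit sphere. For fixed $x$, Chebyshev's inequality gives $\mathbb P(w_k\ge0)\le4/m$.

Let $g^{(k)}$ be obtained from $g$ by replacing every $w_j$ with $j>k$ by the constant $-1$. Then $g^{(k)}(\cdot;0)$ depends only on $\theta_1,\dots,\theta_k$. Since the replacement makes $b_j=0$ for $j\ge k+2$, the function $g^{(k)}(\cdot;1)$ depends only on the $\theta_j$ with $j\le k+1$. Moreover, $g^{(k)}=g$ near any point at which $w_j<0$ for all $j>k$.

Let $k_i=\chi_1+\dots+\chi_i$, with $k_0=0$. Consider a simulated run in which round $i$ is answered using $g^{(k_{i-1})}(\cdot;\chi_i)$. Regard the output as the query of round $N+1$. Given the algorithm's seed and all the $\chi_i$, induction shows that the queries of round $i$ depend only on the $\theta_j$ with $j\le k_{i-1}$.

By a union bound, with probability at least $1-4K(2N+1)/m=3/4$, every query of every round $i$ has $w_j<0$ for all $j>k_{i-1}$. On this event the simulated and true runs coincide. Markov's inequality gives $\mathbb P(k_N\ge K)\le1/4$. Hence the true output has $w_K<0$ with probability at least $1/2$. Apply Lemma 5 and fix a choice of the $\theta_k$ that is at least as bad as the average. □

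**Theorem 2 (complexity with known $p$).** *For all $\kappa\in[0,1]$, $p\in(1,2]$ and $N\ge1$, the infimum of $e_p$ over algorithms with budget $N$ lies between $cN^{-1/a_p}$ and $CN^{-1/a_p}$. Thus the sample complexity is $\Theta(\epsilon^{-a_p^{\rm M}})$ under Assumptions 1–3 and $\Theta(\epsilon^{-a_p^{\rm S}})$ under Assumptions 1–4.*

*Proof.* For the upper bound, take $R=N^{1/a_p}$ in Theorem 1. By (3), $a_p\beta\ge1+\kappa$, so $R^\kappa N^{-\beta}\le1/R$.

For the lower bound, let $a=a_p^{\rm S}$ in Instance I and $a=2+1/\beta$ in Instance II. Put $\epsilon=N^{-1/a}/(4C_1)$. Then $K/\rho\ge\epsilon^{-a}/C_1\ge4N$, and Lemma 6 gives $\bar e_p\ge\epsilon/8$. Instance I settles $\mathcal P^{\rm S}$. By (3), the two instances together settle $\mathcal P^{\rm M}$. □

For $p=2$, we have $a_2^{\rm M}=4$ for every $\kappa$. Without Assumption 4, the uniform bound on the value noise can therefore be dropped at no cost in the exponent under finite variance. For every $p<2$, dropping it raises the exponent.

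### 4.2 The case of unknown $p$

Let $h$ be the Huber function, given by $h(0)=0$ and $h'(y)=\max\{-1,\min\{1,y\}\}$. Put $\psi(s)=s$ if $\kappa=1$, and $\psi(s)=(1+s^2)^{\kappa/2}$ otherwise. Then

$$|\psi(s)|\le(1+|s|)^\kappa,\qquad|\psi'|\le1,\qquad|\psi''|\le1,\qquad\psi(s)\ge s^\kappa\ \text{ for }s>0.\tag{9}$$

**Theorem 3 (complexity with unknown $p$).** *Let $\kappa\in[0,1]$ and $N\ge1$. For every algorithm with budget $N$, the number $R=1/e_2\in[1,\infty)$ satisfies*

$$e_p\ge c\,\Phi_p(N,R)\qquad\text{for all }p\in(1,2].$$

*Proof.* We have $e_p\ge e_2=1/R$. Theorem 2 gives $e_2>0$ and $e_p\ge cN^{-1/a_p}$. It remains to prove

$$e_p\ge c\min\{1,\ e_2^{-\kappa}N^{-\beta}\}.\tag{10}$$

Put $\eta=4\bar e_2$. If $\eta>1$, then (10) follows from $e_p\ge e_2$. Otherwise, for a real random variable $\zeta$ with $\|\zeta\|_p\le1$, consider the following problem on $\mathbb R^2$:

$$g(s,t;\zeta)=\big(\eta s-1,\ t-\zeta\psi(s)\big),\qquad f=F,\qquad F(y)=h(y_1)+h(y_2).\tag{11}$$

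By (9), it satisfies Assumptions 1–4 up to an absolute factor. Write $\Psi_\mu$ for its objective when $\mathbb E\zeta=\mu$.

First take $\zeta=0$. This problem is noiseless, so the error on it is at most $\bar e_2=\eta/4$. If $s<1/(2\eta)$, then $|\partial_s\Psi_0|\ge\eta/2$. By Markov's inequality, the output satisfies $\hat s\ge1/(2\eta)$ with probability at least $1/2$.

Next let $\zeta=(2N)^{1/p}$ with probability $1/(2N)$, and $\zeta=0$ otherwise. Then $\|\zeta\|_p=1$ and $\mu=(2N)^{-\beta}$. Run the algorithm on both problems with the same seed. With probability at least $1/2$, independently of the seed, all $N$ samples vanish and the two outputs coincide. At every point with $s>0$,

$$|\partial_t\Psi_0|+|\partial_t\Psi_\mu|=|h'(t)|+|h'(t-\mu\psi(s))|\ge\min\{1,\mu s^\kappa\}.$$

Consequently $2\bar e_p\ge\frac14\min\{1,(2N)^{-\beta}(2\eta)^{-\kappa}\}$, which is (10). □

**Corollary 1.** *Consider a sequence of algorithms with budgets $N=1,2,\dots$.*

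1. *If $\kappa>0$ and $e_2=\mathcal O(N^{-\gamma})$ for some $\gamma>0$, then $\liminf_Ne_p>0$ for every $p$ with $\beta_p\le\kappa\gamma$.*
2. *If $\kappa=1$, no sequence attains the rate of Theorem 2 at two different tail indices.*
3. *If $\kappa=1$ and $e_2=\mathcal O(N^{-1/4})$, then $e_p=\Omega(\min\{1,N^{-(3p-4)/(4p)}\})$. Algorithm 2 with $R=N^{1/4}$ attains this order for all $p$.*

*Proof.* Part 1 and the lower bound in part 3 follow from (10). The upper bound in part 3 is Theorem 1, since $1/a_p=\beta_p/2\le1/4$ when $\kappa=1$. For part 2, let $p<p'$ and suppose $e_{p'}=\mathcal O(N^{-\beta_{p'}/2})$. Since $e_2\le e_{p'}$, (10) gives $e_p=\Omega(\min\{1,N^{\beta_{p'}/2-\beta_p}\})$. This is not $\mathcal O(N^{-\beta_p/2})$. □

Convergence for all $p$ remains possible at a subpolynomial rate. For example, $R=1+\log N$ gives $e_p=\mathcal O(1/\log N)$ for each $p$.

**Remark 2 (Policy evaluation).** For $\kappa=1$ and $\mu<1-\eta$, the inner map of (11) is the Bellman residual

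$$G(x)=(I-\bar\gamma P)x-\begin{pmatrix}1\\0\end{pmatrix},\qquad\bar\gamma=1-\eta,\qquad P=\begin{pmatrix}1&0\\\mu/\bar\gamma&0\end{pmatrix}.$$

State 1 is absorbing and pays reward $1$. State 2 moves to state 1 or terminates, and $\zeta/\bar\gamma$ is an importance-weighted observation of that move. Thus (10) is witnessed within Example 1.1. Its proof is unchanged if $h(y)=y^2/2$, or if the algorithm sees each sample function in full.

The instance (11) depends on $N$. The next theorem removes this dependence, and it assumes only a rate whose constant may vary from problem to problem.

**Theorem 4 (failure on a fixed problem).** *Let $\kappa\in(0,1]$, $\gamma>0$ and $\beta_p<\kappa\gamma$. Consider algorithms with budgets $N=1,2,\dots$ and outputs $\hat x_N$. Suppose that $\mathbb E\|\nabla\Psi(\hat x_N)\|=\mathcal O(N^{-\gamma})$ on each problem in $\mathcal P_p^{\rm S}$ with $d=q=2$, $f=F$ and finitely many values of $\phi$. Then there is a problem in $\mathcal P_p^{\rm S}$ with $d=q=2$ on which*

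$$\limsup_{N\to\infty}\mathbb E\|\nabla\Psi(\hat x_N)\|>0.$$

*For $\kappa=1$, this problem has an affine inner map and a convex objective.*

*Proof.* We use a standard diagonal construction. Choose $\gamma'$ and $\iota\in(0,1]$ with $\beta<\kappa\gamma'$ and $(1+\iota)\gamma'<\gamma$. Let

$$D(s)=\iota\int_s^\infty(1+\max\{u,0\})^{-1-\iota}\,du.$$

This function is convex and positive, and $D(0)=1$. For $\|\zeta\|_p\le1$, let $P[\zeta]$ be the problem with

$$g(s,t;\zeta)=(s,\ t-\zeta\psi(s)),\qquad f=F,\qquad F(y)=D(y_1)+h(y_2).$$

It satisfies Assumptions 1–4 up to an absolute factor. Since $\partial_s\Psi=D'(s)-\mathbb E[\zeta]\,\psi'(s)\,\partial_t\Psi$, we have $|D'(s)|\le2\|\nabla\Psi\|$. If $\zeta$ takes finitely many values, Markov's inequality therefore gives

$$\mathbb P(\hat s_N<N^{\gamma'})=\mathcal O(N^{(1+\iota)\gamma'-\gamma})\to0.\tag{12}$$

We now choose integers $N_j$ and signs $\sigma_j$ inductively. Put

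$$\mu_j=N_j^{-\kappa\gamma'},\qquad\rho_j=\frac1{16N_j},\qquad\zeta_j=\sum_{i\le j}\sigma_i\mu_i\frac{\chi_i}{\rho_i},\qquad\zeta_0=0,$$

where the $\chi_i\sim\mathrm{Bernoulli}(\rho_i)$ are independent. Given $\zeta_{j-1}$, take $N_j$ so large that:

- $\mu_j\rho_j^{-\beta}\le2^{-j}$, which is possible because $\beta<\kappa\gamma'$;
- $N_j\ge2N_{j-1}$ and $\mu_j\le\mu_{j-1}/5$, if $j\ge2$;
- on $P[\zeta_{j-1}]$, the output $(\hat s,\hat t)$ at budget $N_j$ has $\hat s\ge N_j^{\gamma'}$ with probability at least $3/4$, which is possible by (12).

On the last event, the set $\{\mu:|\hat t-\mu\psi(\hat s)|<1/2\}$ is an interval of length at most $\mu_j$. The two intervals

$$J_j^\pm=\mathbb E\zeta_{j-1}\pm\big[\tfrac34\mu_j,\tfrac54\mu_j\big]$$

are $\frac32\mu_j$ apart, so this set misses one of them. Choose $\sigma_j$ so that it misses $J_j^{\sigma_j}$ with probability at least $3/8$.

The sequence $\zeta_j$ converges almost surely and in $L^p$ to some $\zeta$ with $\|\zeta\|_p\le1$. Since $\sum_{i>j}\mu_i\le\mu_j/4$, we have $\mathbb E\zeta\in J_j^{\sigma_j}$ for every $j$. Under the natural coupling, $N_j$ samples of $\zeta$ and of $\zeta_{j-1}$ agree except with probability at most $N_j\sum_{i\ge j}\rho_i\le1/8$. On $P[\zeta]$, the output at budget $N_j$ thus has $|\partial_t\Psi|\ge1/2$ with probability at least $1/4$, for every $j$. □

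So far the heavy tail has entered through the slope of the inner map. Additive noise, such as reward noise, causes the same obstruction if the Lipschitz continuity of $G$ is removed instead.

**Proposition 1.** *Define $e_p$ instead over problems that satisfy Assumption 1 and the following conditions: $F,\nabla F,\nabla G$ are $1$-Lipschitz, $\|\nabla G(0)\|\le1$, $f=F$, and $g(x;\phi)=G(x)+\phi$ with $\mathbb E\phi=0$ and $\|\phi\|_p\le1$. If an algorithm with budget $N$ has $e_2\le\delta$ for some $\delta\in(0,c]$, then $e_p\ge cN^{-\beta_p}/\delta$ for all $p\in(1,2]$.*

*Proof.* Let $\eta=8C_0^3\delta$, which is at most $1$ for small $c$. Take

$$g(s,t;\zeta)=(\eta s-1,\ st-\zeta,\ t),\qquad F(y)=h(y_1)+h(y_2)+h(y_3).$$

For $\zeta=0$,

$$\partial_s\Psi_0=\eta h'(\eta s-1)+t\,h'(st),\qquad\partial_t\Psi_0=s\,h'(st)+h'(t).$$

With probability at least $1/2$, the output has $\|\nabla\Psi_0\|<\eta/4$. Consider such a point. The two terms of $\partial_t\Psi_0$ cannot have opposite signs, so $|t|<\eta/4$ and $|s\,h'(st)|<\eta/4$. The formula for $\partial_s\Psi_0$ then gives $s>1/(2\eta)$, and hence $|st|\le1/2$. For $\mu=(2N)^{-\beta}$, it follows that

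$$|\partial_t\Psi_0-\partial_t\Psi_\mu|=s\,|h'(st)-h'(st-\mu)|\ge\frac{\mu}{4\eta}.$$

The coupling in the proof of Theorem 3 now gives $2\bar e_p\ge\mu/(16\eta)$. □

## 5 Conclusions

For smooth, Lipschitz compositions whose value noise grows like $\|x\|^\kappa$, formula (2) describes all attainable worst-case guarantees up to absolute constants. With known $p$, the first rate of [11] tolerates growth up to $\kappa=p-1$, and the variance-reduced rate tolerates none. With unknown $p$, any $\kappa>0$ forces a choice between a polynomial rate under light tails and convergence under all heavy tails.

These are worst-case statements on an unbounded domain. The lower bound of Theorem 2 uses a dimension polynomial in $N$. The discount factor in Remark 2 tends to one as the error decreases, and the infimum in Theorem 4 is not attained. The bounds do not exclude better guarantees for well-conditioned problems, and we have not determined the sharp dependence on the individual Lipschitz and noise constants.

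## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[3] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. In *Conference on Learning Theory*, 2024.

[4] E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. arXiv:2605.15350, 2026.

[5] T. Chen, Y. Sun, and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Transactions on Signal Processing*, 69:4937–4948, 2021.

[6] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Advances in Neural Information Processing Systems*, 2018.

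[7] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[8] A. Fradin, A. Sadiev, L. Condat, and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.

[9] G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

[10] S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1):960–979, 2020.

[11] C. Han, X. Wang, P. Xu, and J. Zhang. Non-convex stochastic compositional optimization under heavy-tailed noise. Preprint, January 2026.

[12] W. Hu, C. J. Li, X. Lian, J. Liu, and H. Yuan. Efficient smooth non-convex stochastic compositional optimization via stochastic recursive gradient descent. In *Advances in Neural Information Processing Systems*, 2019.

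[13] F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. In *International Conference on Artificial Intelligence and Statistics*, 2025.

[14] W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054.

[15] Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. arXiv:2412.19529, 2024.

[16] A. Upadhyay, A. Fazla, and A. Hashemi. Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum–Gladyshev noise. arXiv:2605.15314, 2026.

[17] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

[18] M. Wang, J. Liu, and E. X. Fang. Accelerating stochastic composition optimization. *Journal of Machine Learning Research*, 18(105):1–23, 2017.

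[19] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? In *Advances in Neural Information Processing Systems*, 2020.
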